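\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\RR}{\mathbb R}
\newcommand{\one}{\boldsymbol 1}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\bz}{\boldsymbol z}
\newcommand{\cW}{\mathcal W}
\DeclareMathOperator{\tr}{tr}

\title{Optimal Distortion of Binary Projections with Fixed Row Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Zhang showed that a binary matrix with $c$ ones in each row, suitably shifted and scaled, preserves the squared distances among $n$ points of $\RR^d$ within $1\pm\epsilon$ using $O(d\log n/(c\epsilon^2))$ rows. We find the sharp form of this result for fixed $c$, small $\epsilon$ and large $n$. To preserve all distances, the least possible number of rows is asymptotic to $4(1-1/c)d/\epsilon^2$, even if the rows may be reweighted. We also determine the optimal trade-off between contraction and expansion. The main tool is a two-sided Alon--Boppana bound that assumes neither regularity nor large girth. For square matrices and large $c$, we show that the best condition number lies asymptotically between $3$ and $5+4\sqrt2$, whereas that of a random matrix is unbounded.
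\end{abstract}

\section{Introduction}

A random projection multiplies a set of points by a random matrix and leaves their pairwise distances nearly unchanged. Sparse matrices of zeros and ones are attractive for this purpose: they are cheap to apply, and they model a part of the olfactory circuit of the fruit fly \cite{DSN}. Li and Zhang \cite{LZ} found a shift and a scale under which a random binary matrix with exactly $c$ ones per row estimates squared distances without bias. They also proved a Johnson--Lindenstrauss type theorem for this model.

In this paper we determine how far that theorem can be improved when the number of points is large. For each fixed $c\ge2$ we find the optimal number of rows, including the leading constant, for any ratio between the tolerated contraction and the tolerated expansion (Theorem~\ref{thm:rows}). The answer has three regimes, and random biregular matrices are optimal in only one of them. As a consequence, the rows of the Li--Zhang model show that the leading constant in the sparsification theorem of Batson, Spielman and Srivastava \cite{BSS} cannot be lowered. We then turn to matrices with few rows. A sparse $m\times d$ binary projection has condition number at least $1+(2-o(1))\sqrt{(1-1/c)d/m}$ (Theorem~\ref{thm:cond}), and a condition number independent of $c$ and $d$ is possible already for $m=d$ (Theorem~\ref{thm:square}).

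Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:main} contains the bounds and the constructions. Section~\ref{sec:eval} evaluates the formulas at a small sparsity, and Section~\ref{sec:conc} concludes. Two proofs are placed in the appendix.

\section{Related Work}\label{sec:related}

\subsection{Sparse binary projection}

The Johnson--Lindenstrauss lemma \cite{JL} embeds $n$ points in dimension $O(\epsilon^{-2}\log n)$. The number of nonzeros needed in each \emph{column} is studied in \cite{KN,NN,HKLNS}. Here the constraint is on the rows. For $2\le c\le d/2$, let $\cW(m,d,c)$ be the set of binary $m\times d$ matrices with $c$ ones in each row. The map of \cite{LZ} is
\begin{equation}\label{eq:A}
A_W=\sqrt{\frac{d(d-1)}{mc(d-c)}}\,(W-cqE),\qquad q=\frac1d\left(1+\sqrt{\frac{d-c}{c(d-1)}}\right),
\end{equation}
where $E$ is the all-ones matrix. Let $p=c/d$, $c\ge5$ and $\epsilon\le20/c$. Theorem~6 of \cite{LZ} states that any $n$ points have their squared distances preserved within $1\pm\epsilon$ by some $A_W$, provided $m\ge40\log n/(\epsilon^2p(1-p)^2)$. These hypotheses force $m\ge cd\log n/10$. The map therefore increases the dimension, as the fly's circuit does, and one may ask it to preserve all distances in $\RR^d$.

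\subsection{Spectral bounds and sparsification}

The Alon--Boppana theorem \cite{Nilli} and its extension to biregular bipartite graphs by Feng and Li \cite{FL} bound the second singular value from below. Random biregular matrices attain this bound asymptotically \cite{BDH}. The bound concerns one end of the spectrum, so it does not determine the distortion once the map may be rescaled.

Both ends matter in spectral sparsification. By \cite{BSS}, every tight frame in $\RR^d$ has a weighted subfamily of $(4+o(1))d/\epsilon^2$ vectors that preserves all squared norms within $1\pm\epsilon$. Srivastava and Trevisan \cite{ST} showed that this constant is optimal in an online version of the problem. For a large weighted graph of average degree $D$, the ratio of the extreme nontrivial Laplacian eigenvalues is at least about $1+2/\sqrt D$ \cite{BSS}. The sharp value $1+4/\sqrt D$, familiar from unweighted regular graphs, was proved under a girth assumption in \cite{ST} and under a pseudo-girth assumption by Chen, Shi and Trevisan \cite{CST}.

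We take from \cite{ST,CST} the idea of using square roots of random-walk probabilities as test vectors, and add two observations. First, the spectral hypothesis itself forces most walks to be geodesic, which removes the girth assumption. Second, the averaged test matrix increases along its diagonals, which gives the whole trade-off between the two ends of the spectrum.

\subsection{Well-conditioned square matrices}

Dong and Rudelson \cite{DR} constructed $\pm1$ matrices of every order with bounded condition number. Alexeev, Jasper and Mixon \cite{AJM} improved the bound to $1+o(1)$. These matrices are dense. For sparse graphs, gaps in the spectrum are studied in \cite{MT,KS}. A projective plane makes \eqref{eq:A} an exact isometry, but only for $d=c^2-c+1$. Disjoint copies of it allow $d\to\infty$ and have condition number $c/\sqrt{c-1}$. Regular matrices with few short cycles, including random ones, have singular values arbitrarily close to zero as $d\to\infty$ \cite{McKay}.

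\section{Sparse Binary Projections That Preserve All Distances}\label{sec:main}

\subsection{Basic relationships}

For $W\in\cW(m,d,c)$, let $r=mc/d$ be the mean column sum, and let $\kappa(W)$ be the ratio of the largest to the smallest value of $\|A_W\bx\|$ over unit vectors $\bx$. Direct calculation gives
\begin{equation}\label{eq:basic}
\tr(A_W^\top A_W)=d,\qquad \|A_W\one\|=\|\one\|,\qquad
\|A_W\bx\|^2=\frac{d-1}{d-c}\cdot\frac{\|W\bx\|^2}{r}\quad(\bx\perp\one).
\end{equation}
If all column sums of $W$ are equal, then $\one$ is an eigenvector of $A_W^\top A_W$. Its eigenvalue $1$ is the mean of the others, so in this case both extreme eigenvalues are attained on $\one^\perp$.

A vector is \emph{$\nu$-sparse} if it has at most $\nu$ nonzero entries. Let $\bx$ be a $\nu$-sparse unit vector and $\bar\bx$ its projection onto $\one^\perp$. Since $|\one\cdot\bx|\le\sqrt\nu$ and $q\le2/d$, every symmetric matrix $H$ satisfies
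\begin{equation}\label{eq:transfer}
\|\bar\bx\|^2\ge1-\frac\nu d,\qquad
|\bx^\top H\bx-\bar\bx^\top H\bar\bx|\le2\|H\|\sqrt{\frac\nu d},\qquad
\frac{\|cqE\bx\|}{\sqrt r}\le2\sqrt{\frac{c\nu}d}.
\end{equation}
Thus the shift has little effect on sparse vectors.

\subsection{Two-sided spectral bounds}

Call a pair of real numbers $(u,v)$ \emph{admissible} if
\begin{equation}\label{eq:adm}
v\ge2\qquad\text{and}\qquad u+vs^2\ge2s(1+s)\quad\text{for all }0\le s\le1.
\end{equation}
Optimizing over $s$ shows that this is equivalent to $v\ge2$ and $u\ge\Phi(v-2)$, where
\[
\Phi(\theta)=\begin{cases}2-\theta,&0\le\theta\le1,\\ 1/\theta,&\theta\ge1.\end{cases}
\]
The admissible pairs form a closed set, and each of them has $u+v\ge4$.

\begin{lemma}\label{lem:walk}
Fix $C$, and consider a sequence of instances along which $\Delta\to\infty$. Each instance consists of a symmetric matrix $G$ with nonnegative entries, zero diagonal and at most $\Delta$ nonzeros per row; diagonal matrices $U,V$ with entries in $[0,C]$; and a stochastic matrix $P$ with a stationary distribution $\pi$. Suppose that
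\begin{enumerate}
\item[(a)] for each fixed $L$, eventually $-\bx^\top U\bx\le\bx^\top G\bx\le\bx^\top V\bx$ for all $\Delta^L$-sparse $\bx$;
\item[(b)] $P_{ij}\le CG_{ij}/\sqrt\Delta$ for all $i,j$, and $\sum_{i,j}\pi_iG_{ij}\sqrt{P_{ij}}\ge1-o(1)$;
\item[(c)] $\sum_i\pi_iU_{ii}\to u$ and $\sum_i\pi_iV_{ii}\to v$.
\end{enumerate}
Then $(u,v)$ is admissible.
\end{lemma}

\begin{proof}
For an index $i$ and $k\ge0$, define a unit vector $\psi^i_k$ by $\psi^i_k(j)=\sqrt{(P^k)_{ij}}$, and put
\[
M_{k\ell}=\sum_i\pi_i\langle\psi^i_k,G\psi^i_\ell\rangle .
\]
Let $B_k(i)$ be the ball of radius $k$ about $i$ in the graph of nonzero entries of $G$. It contains the support of $\psi_k^i$ and has at most $2\Delta^k$ elements.

\emph{Most walks are geodesic.} Fix $L$ and let $1\le k\le L$. By (a), the principal submatrix of $G$ on $B_L(i)$ eventually has norm at most $C$, so $\|G^ke_i\|\le C^k$. By (b), row $i$ of $P^k$ then has Euclidean norm at most $C^{2k}\Delta^{-k/2}$. Hence, uniformly in $i$,
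\[
\sum_{j\in B_{k-1}(i)}(P^k)_{ij}\le\sqrt{2\Delta^{k-1}}\;C^{2k}\Delta^{-k/2}=o(1).
\]
So $\psi^i_k$ is within $o(1)$ in norm of its restriction to the indices at distance exactly $k$ from $i$. For $k,\ell\le L$ it follows that $\langle\psi^i_k,U\psi^i_\ell\rangle$ and $\langle\psi^i_k,V\psi^i_\ell\rangle$ are $o(1)$ when $k\ne\ell$, and that $M_{k\ell}=o(1)$ when $|k-\ell|\ge2$.

\emph{The matrix $M$ increases along its diagonals.} By the Cauchy--Schwarz inequality,
\[
\sqrt{(P^{k+1})_{ij}\,(P^{\ell+1})_{ij'}}\ \ge\ \sum_{i'}P_{ii'}\sqrt{(P^k)_{i'j}\,(P^\ell)_{i'j'}} .
\]
Multiply by $\pi_iG_{jj'}\ge0$ and sum over $i,j,j'$. Since $\pi P=\pi$, we obtain $M_{k+1,\ell+1}\ge M_{k\ell}$.

\emph{The limit.} Pass to a subsequence along which $M_{kk}\to b_k$ and $M_{k-1,k}\to a_k$ for every $k$. These limits lie in $[0,C]$. The zero diagonal of $G$, hypothesis (b) and the monotonicity give
\[
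0=b_0\le b_1\le\cdots,\qquad 1\le a_1\le a_2\le\cdots.
\]
Apply (a) to $\sum_{k\le L}\phi_k\psi^i_k$ and average over $i$ with weights $\pi_i$. By stationarity and (c),
\begin{equation}\label{eq:jacobi}
-u\sum_{k\ge0}\phi_k^2\ \le\ \sum_{k\ge0}b_k\phi_k^2+2\sum_{k\ge1}a_k\phi_{k-1}\phi_k\ \le\ v\sum_{k\ge0}\phi_k^2 .
\end{equation}
This holds for all finitely supported real $\phi$, and so for all square-summable $\phi$.

Take $\phi$ to be the indicator of $\{k,\dots,L\}$ and let $L\to\infty$. The right inequality gives $b_k+2\le v$ for every $k$, and in particular $v\ge2$. Next take $\phi_k=(-s)^k$ with $0<s<1$. After multiplication by $1-s^2$, the left inequality gives $-u\le(v-2)s^2-2s$. By continuity this is \eqref{eq:adm}.
\end{proof}

Deleting a few indices converts Lemma~\ref{lem:walk} into a statement about weighted graphs of given average degree. The proof is in Appendix~\ref{app:weighted}.

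\begin{lemma}\label{lem:weighted}
Fix $u,v$ and let $D\to\infty$. Let $N$ be a symmetric $d\times d$ matrix with nonnegative entries, zero diagonal, at most $Dd$ nonzeros, and row sums uniformly $1+o(1)$. Let $Z$ be diagonal with trace zero. Suppose that for each fixed $L$, uniformly over $D^L$-sparse unit vectors $\bx$,
\[
-u-o(1)\le\sqrt D\;\bx^\top(Z+N)\bx\le v+o(1).
\]
Then $(u,v)$ is admissible.
\end{lemma}

In particular, the leading term of the bounds in \cite{ST,CST} requires no assumption on cycles.

\begin{corollary}
Let $D\to\infty$ with $D=d^{o(1)}$. The Laplacian $\mathcal L$ of a connected graph with $d$ vertices, at most $Dd/2$ edges and positive edge weights satisfies $\lambda_d/\lambda_2\ge1+(4-o(1))/\sqrt D$.
\end{corollary}

\begin{proof}
Scale so that $\tr\mathcal L=d$, whence $\lambda_2\le d/(d-1)\le\lambda_d$. If the claim fails, then along a subsequence $\sqrt D(\lambda_d-1)\to u$ and $\sqrt D(1-\lambda_2)\to v$ with $u+v<4$. The weighted degrees $\mathcal L_{ii}$ are then $1+o(1)$. By \eqref{eq:transfer}, Lemma~\ref{lem:weighted} applies to $Z+N=I-\mathcal L$ and gives $u+v\ge4$.
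\end{proof}

\subsection{Two-level projection matrices}\label{sec:construct}

Our constructions first arrange the coordinates into overlapping groups. Fix distinct integers $g,h\ge3$ and let $d\to\infty$ through multiples of $h$. Let $B$ be a uniformly random binary $d\times(dg/h)$ matrix with row sums $g$ and column sums $h$. Its columns are the groups. We use two known facts.
\begin{itemize}
\item With probability tending to one, $B$ has full rank, and all its singular values except the largest lie within $o(1)$ of the interval with endpoints $|\sqrt{g-1}\pm\sqrt{h-1}|$ \cite{BDH}.
\item The number of $4$-cycles in the bipartite graph of $B$ has a Poisson limit (see \cite{DZ}). It is therefore zero with probability bounded away from zero.
\end{itemize}
Choose $B$ with both properties and put $T=BB^\top-gI$. This is the adjacency matrix of a regular hypergraph in the sense of \cite{FL}. It is binary, with row and column sums $g(h-1)$. Its eigenvalues on $\one^\perp$ lie within $o(1)$ of
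\begin{equation}\label{eq:spec}
\Big[h-2-2\sqrt{(g-1)(h-1)},\ \ h-2+2\sqrt{(g-1)(h-1)}\Big],
\end{equation}
apart from the eigenvalue $-g$, which occurs only if $h>g$.

Now fix $\theta>0$ with $\theta\ne1$. Let $D\to\infty$ with $h\sim\theta\sqrt D$ and $g\sim\sqrt D/\theta$, and take $d$ sufficiently large in terms of $D$. Then the spectrum of $T/\sqrt D$ on $\one^\perp$ lies within $o(1)$ of
\begin{equation}\label{eq:speclimit}
[\theta-2,\theta+2]\quad\text{if }\theta<1,\qquad\qquad
\{-1/\theta\}\cup[\theta-2,\theta+2]\quad\text{if }\theta>1.
\end{equation}
The extreme points are $-\Phi(\theta)$ and $\theta+2$, so the region in Lemma~\ref{lem:weighted} is best possible.

The second level turns the groups into rows. By Wilson's theorem \cite{Wilson}, for fixed $c$ and all large $h\equiv1\pmod{c(c-1)}$, an $h$-element set has a family of $c$-subsets that covers each pair exactly once. Place such a family on every group, and let the rows of $W$ be the indicators of all these subsets. Every column sum of this \emph{two-level matrix} equals $r$, and
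\begin{equation}\label{eq:gram}
r=\frac{g(h-1)}{c-1},\qquad W^\top W=rI+T .
\end{equation}

\subsection{The optimal number of rows}

Fix $\alpha,\beta>0$. Let $m(d,c,\epsilon)$ be the least $m$ for which some $W\in\cW(m,d,c)$ satisfies
\begin{equation}\label{eq:goal}
(1-\alpha\epsilon)\|\bx\|^2\le\|A_W\bx\|^2\le(1+\beta\epsilon)\|\bx\|^2\qquad\text{for all }\bx\in\RR^d .
\end{equation}
The largest $\tau$ for which $(\alpha/\tau,\beta/\tau)$ is admissible is
\[
\tau=\begin{cases}
\beta/2,&\beta\le\alpha,\\
(\alpha+\beta)/4,&\alpha\le\beta\le3\alpha,\\
\sqrt{\alpha^2+\alpha\beta}-\alpha,&\beta\ge3\alpha.
\end{cases}
\]

\begin{theorem}\label{thm:rows}
For every fixed $c\ge2$, as $\epsilon\to0$,
\[
\liminf_{d\to\infty}\frac{m(d,c,\epsilon)}d=(1+o(1))\,\frac{c-1}{c\,\tau^2\epsilon^2}.
\]
For $\alpha=\beta=1$ this is $(4+o(1))(1-1/c)/\epsilon^2$. In that case the answer is the same if $A_W$ may be replaced by any map $\bx\mapsto SW\bx+(\one\cdot\bx)\bz$, with $S$ diagonal and $\bz\in\RR^m$.
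\end{theorem}

\begin{proof}
For a fixed $\tau_1>0$, put $D=(c-1)^2/(\tau_1\epsilon)^2$.

\emph{Upper bound.} Let $\tau_1<\tau$. Choose $\theta\ne1$ slightly larger than $\beta/\tau-2$, so that $\theta+2<\beta/\tau_1$ and $\Phi(\theta)<\alpha/\tau_1$. Take the two-level matrix with $h\sim\theta\sqrt D$ and $g\sim\sqrt D/\theta$. Then $r\sim D/(c-1)$ and $\sqrt D/r\sim\tau_1\epsilon$. By \eqref{eq:basic}, \eqref{eq:speclimit} and \eqref{eq:gram}, inequality \eqref{eq:goal} holds when $\epsilon$ is small and $d$ is a large multiple of $h$. Also $m/d=r/c\sim(c-1)/(c\tau_1^2\epsilon^2)$. Now let $\tau_1$ increase to $\tau$.

\emph{Lower bound.} Suppose that along a sequence $\epsilon\to0$ there are solutions with $d\ge e^{1/\epsilon}$ and $m/d\le(c-1)/(c\tau_1^2\epsilon^2)$. We must show that $\tau_1\le\tau$.

Put $H=W^\top S^2W$, where $S=r^{-1/2}I$ in the case of the map $A_W$. Then $H$ has at most $mc(c-1)\le Dd$ nonzero off-diagonal entries. They are nonnegative, and $\sum_{j\ne i}H_{ij}=(c-1)H_{ii}$. We claim that for each fixed $L$ and all $D^L$-sparse unit vectors $\bx$,
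\begin{equation}\label{eq:sparse}
1-\alpha\epsilon-o(\epsilon)\le\bx^\top H\bx\le1+\beta\epsilon+o(\epsilon).
\end{equation}
For $A_W$ this follows from the last inequality in \eqref{eq:transfer}. A general map agrees with $SW$ on $\one^\perp$. The row sums of $H$ and \eqref{eq:transfer} with $\nu=1$ give
\[
\|H\|\le c\max_iH_{ii}\le c\big(1+\beta\epsilon+2\|H\|/\sqrt d\big).
\]
So $\|H\|=O(1)$, and \eqref{eq:sparse} follows from the first two inequalities in \eqref{eq:transfer}.

In particular $H_{ii}=1+O(\epsilon)$ for all $i$. Write $\tr H/d=1+\sigma\epsilon$, and pass to a subsequence with $\sigma\to\sigma_0$. Apply Lemma~\ref{lem:weighted} to $Z+N=(H-(1+\sigma\epsilon)I)/(c-1)$. It shows that
\[
\Big(\frac{\alpha+\sigma_0}{\tau_1},\ \frac{\beta-\sigma_0}{\tau_1}\Big)
\]
is admissible. For $A_W$ we have $\sigma=0$, so $\tau_1\le\tau$. For a general map with $\alpha=\beta=1$, the inequality $u+v\ge4$ gives $\tau_1\le1/2=\tau$.
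\end{proof}

Random biregular matrices correspond to $(u,v)=(2,2)$ and so achieve the value $\min(\alpha,\beta)/2$ in place of $\tau$. They are optimal when $\beta\le\alpha$, where the lower bound for $A_W$ with equal column sums is that of \cite{FL}. For every $\beta>\alpha$, the two-level matrices need fewer rows by a constant factor.

The lower bound for $A_W$ already holds for polynomially many points. Take the origin together with an $\epsilon^2$-net of the unit sphere in every coordinate subspace of dimension $\nu=\lceil e^{1/\epsilon}\rceil$. This set has $n=O_\epsilon(d^\nu)$ points. Preserving its distances implies \eqref{eq:goal} for all $\nu$-sparse unit vectors up to an error $O(\epsilon^2)$, which suffices for \eqref{eq:sparse}. Thus Theorem~\ref{thm:rows} is the sharp form of \cite[Theorem~6]{LZ} for this and all larger $n$.

Finally, the unbiasedness proved in \cite{LZ} says that the $\binom dc$ possible rows of $W-cqE$ form a tight frame. Its weighted subfamilies are among the maps allowed in Theorem~\ref{thm:rows}. Taking $c$ large shows that the constant $4$ in the theorem of \cite{BSS} is optimal, without the online restriction of \cite{ST}.

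\subsection{Condition numbers}

We now allow $c$ to grow and $m/d$ to stay bounded. The column sums may then differ by constant factors, and the random walk has to be chosen with more care. This is done in Appendix~\ref{app:cond}.

\begin{theorem}\label{thm:cond}
Let $W\in\cW(m,d,c)$ with $m\ge d$, and suppose that $r=mc/d$ satisfies $r\to\infty$ and $r=d^{o(1)}$. Then
\[
\kappa(W)\ge1+(2-o(1))\,t,\qquad\text{where }t=\sqrt{\frac{c-1}{r}}=\sqrt{\Big(1-\frac1c\Big)\frac dm}.
\]
The same bound holds for the condition number of $W$ on $\one^\perp$, and hence for every other shift and scale.
\end{theorem}

Projective planes show that some sparsity assumption is necessary. For square matrices, define
\[
\kappa_c=\liminf_{d\to\infty}\ \min_{W\in\cW(d,d,c)}\kappa(W).
\]
The idea for an upper bound is that, when $\theta>2$, the set \eqref{eq:speclimit} has a gap around zero. So $T$ itself can serve as the projection matrix.

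\begin{theorem}\label{thm:square}
As $c\to\infty$, we have $3-o(1)\le\kappa_c\le5+4\sqrt2+o(1)$.
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{thm:cond} with $m=d\ge e^c$, for which $r=c$ and $t\to1$.

For the upper bound, fix positive integers $a,b$ with $\theta=\sqrt{a/b}>2$. Let $\ell=\lceil\sqrt{c/(ab)}\rceil$, and let $j\ge0$ be the least integer with $ab(\ell^2-j^2)\le c$. Both $j$ and $c'=c-ab(\ell^2-j^2)$ are $O(c^{1/4})$. Form $T$ with
\[
g=b(\ell-j)\sim\sqrt c/\theta,\qquad h=a(\ell+j)+1\sim\theta\sqrt c .
\]
Its row and column sums are $c-c'$. The zero positions of $T$ form a regular bipartite graph, which by K\H{o}nig's theorem contains $c'$ disjoint perfect matchings. Adding them to $T$ gives $W\in\cW(d,d,c)$ with equal column sums and $\|W-T\|\le c'=o(\sqrt c)$. By \eqref{eq:speclimit} with $D=c$, for all large multiples $d$ of $h$,
\[
\kappa(W)\le\frac{\theta+2}{\min(1/\theta,\ \theta-2)}+o(1).
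\]
As $\theta\to1+\sqrt2$, the fraction tends to $(3+\sqrt2)(1+\sqrt2)=5+4\sqrt2$.
\end{proof}

\section{Evaluation}\label{sec:eval}

The gain from grouping is visible at small parameters. Take $c=6$ and $h=31$, with the projective plane of order $5$ on each group, so that $m/d=g$. The table lists the condition numbers given by \eqref{eq:spec} and \eqref{eq:gram} as $d\to\infty$. It compares them with the value $(\sqrt{r-1}+\sqrt{c-1})/(\sqrt{r-1}-\sqrt{c-1})$ for random biregular matrices. All entries are computed from the formulas.

\begin{center}
\begin{tabular}{lccc}
\toprule
$m/d$ & $3$ & $10$ & $40$\\
\midrule
Random biregular & $3.37$ & $1.82$ & $1.34$\\
Two-level & $2.04$ & $1.56$ & $1.30$\\
$1+2t$ & $2.05$ & $1.58$ & $1.29$\\
\bottomrule
\end{tabular}
\end{center}

The last line omits the $o(1)$ term of Theorem~\ref{thm:cond} and is not a lower bound at these finite values of $r$. It nevertheless agrees with the two-level values to about one percent.

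\section{Conclusion}\label{sec:conc}

We determined the asymptotically optimal number of rows with which a binary projection of fixed row sparsity preserves all distances, for every balance between contraction and expansion. The lower bound comes from a two-sided Alon--Boppana theorem, and two-level matrices attain it. For square matrices we showed that the best condition number stays bounded as $c$ grows. We have not determined its limiting value, which our bounds place between $3$ and $5+4\sqrt2\approx10.66$.

\appendix

\section{Proof of Lemma~\ref{lem:weighted}}\label{app:weighted}

Taking $\bx=e_i$ gives $-u-o(1)\le\sqrt DZ_{ii}\le v+o(1)$ for all $i$.

Fix $0<\delta<1/10$. Delete every index whose row of $N$ has more than $D/\delta$ nonzeros; there are at most $\delta d$ of these. Then repeatedly delete an index whose current row sum is less than $\delta$. Each of the two stages lowers the sum of all entries by at most $(2+o(1))\delta d$. From now on, restrict all matrices to the remaining indices. Let $w_i$ and $n_i$ be the sum and the number of nonzeros of row $i$ of $N$. Eventually
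\[
\delta\le w_i\le1+o(1),\qquad w:=\sum_iw_i\ge(1-5\delta)d .
\]
Put $\Delta=D/\delta$, $P_{ij}=N_{ij}/w_i$ and $\pi_i=w_i/w$, so that $\pi$ is stationary for $P$. Define
\[
G=\frac{\sqrt D\,N}{1-5\delta},\qquad
U=\frac{(u+\delta)I+\sqrt D\,Z}{1-5\delta},\qquad
V=\frac{(v+\delta)I-\sqrt D\,Z}{1-5\delta}.
\]
The entries of $U$ and $V$ are eventually nonnegative and bounded, and hypothesis (a) of Lemma~\ref{lem:walk} holds.

For (b), we have $P_{ij}\le N_{ij}/\delta\le\delta^{-3/2}G_{ij}/\sqrt\Delta$. Convexity gives $\sum_jP_{ij}^{3/2}\ge n_i^{-1/2}$. Two applications of the Cauchy--Schwarz inequality then give
\[
\sum_{i,j}\pi_iN_{ij}\sqrt{P_{ij}}\ \ge\ \frac1w\sum_i\frac{w_i^2}{\sqrt{n_i}}\ \ge\ \frac{w}{\sum_i\sqrt{n_i}}\ \ge\ \frac{w}{d\sqrt D}\ \ge\ \frac{1-5\delta}{\sqrt D}.
\]

For (c), note that $\pi_i\le(1+O(\delta))/d$. So $\pi$ is within $O(\delta)$ in total variation of the uniform distribution on all $d$ indices. The original $Z$ has trace zero, so $\sum_i\pi_i\sqrt DZ_{ii}=O(\delta)$, with a constant depending only on $u,v$. Along a subsequence, Lemma~\ref{lem:walk} therefore yields an admissible pair within $O(\delta)$ of $(u,v)$. The admissible set is closed, and we let $\delta\to0$. \qed

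\section{Proof of Theorem~\ref{thm:cond}}\label{app:cond}

Let $H=W^\top W$, and let $r_i=H_{ii}$ be the column sums. Since $m\ge d$, we have $c\le r=d^{o(1)}$ and $d^{-o(1)}\le t\le1$. Let $\lambda_-$ and $\lambda_+$ be the extreme values of $\bx^\top H\bx$ over unit vectors in $\one^\perp$. Suppose that for some $\eta>0$, along a subsequence, $\sqrt{\lambda_+/\lambda_-}\le1+(2-2\eta)t$.

\emph{Passing to sparse vectors.} Row $i$ of $H$ has sum $cr_i$, so $\|H\|\le c\max_ir_i$. By \eqref{eq:transfer} with $\nu=1$, eventually $\max_ir_i\le2\lambda_+\le18\lambda_-$. Replace $\lambda_\pm$ by $(1\pm d^{-1/5})\lambda_\pm$. By \eqref{eq:transfer} again, the new values satisfy
\begin{equation}\label{eq:local}
\lambda_-\|\bx\|^2\le\bx^\top H\bx\le\lambda_+\|\bx\|^2\qquad\text{for all $\sqrt d$-sparse }\bx,
\end{equation}
and since $d^{-1/5}=o(t)$ they also satisfy
\begin{equation}\label{eq:contra}
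\sqrt{\lambda_+/\lambda_-}\le1+(2-\eta)t .
\end{equation}
Hence all the $r_i$, and their mean $r$, lie in $[\lambda_-,\lambda_+]$. Moreover $\lambda_+/\lambda_-\le1+8t\le9$.

\emph{The matrices.} Put $\Delta=(c-1)\lambda_+$, $G_{ii}=0$, and
\[
G_{ij}=\frac{H_{ij}}{t\sqrt{r_ir_j}}\quad(i\ne j),\qquad
U_{ii}=\frac{1-\lambda_-/r_i}{t},\qquad V_{ii}=\frac{\lambda_+/r_i-1}{t}.
\]
Row $i$ of $G$ has at most $(c-1)r_i\le\Delta$ nonzeros, and the entries of $U,V$ lie in $[0,8]$. We have $\Delta\to\infty$ and $\Delta=d^{o(1)}$. Applying \eqref{eq:local} to the vector $(x_i/\sqrt{r_i})_i$ gives hypothesis (a) of Lemma~\ref{lem:walk}.

\emph{The walk.} Let $K_{ij}=H_{ij}/(r_ir_j)$ for $i\ne j$, let $K_{ii}=0$, and let $K_i=\sum_jK_{ij}$. Then $K_i\ge(c-1)/\lambda_+$. Take $P_{ij}=K_{ij}/K_i$, with stationary distribution $\pi_i\propto K_i$. Whenever $G_{ij}\ne0$,
\[
\frac{P_{ij}}{G_{ij}}=\frac{t}{K_i\sqrt{r_ir_j}}\le\frac{9t}{c-1}=\frac9{\sqrt{r(c-1)}}\le\frac{27}{\sqrt\Delta}.
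\]
The entries of $H$ are nonnegative integers, so $H_{ij}\ge\sqrt{H_{ij}}$ and $tG_{ij}\ge\sqrt{K_{ij}}$. Writing $\bar K=\frac1d\sum_iK_i$, we get by convexity
\[
t\sum_{i,j}\pi_iG_{ij}\sqrt{P_{ij}}\ \ge\ \frac{\sum_iK_i^{3/2}}{\sum_iK_i}\ \ge\ \sqrt{\bar K}.
\]
To bound $\bar K$, let $\bz=(1/r_i)_i$. The $m$ entries of $W\bz$ sum to $d$, so $\|W\bz\|^2\ge d^2/m=dc/r$. Therefore
\[
\bar K=\frac1d\Big(\|W\bz\|^2-\sum_i\frac1{r_i}\Big)\ge\frac cr-\frac{1+8t}{r}
=t^2\Big(1-\frac8{\sqrt{r(c-1)}}\Big)=(1-o(1))t^2 .
\]
This proves (b).

\emph{Conclusion.} Let $\mu=\sum_i\pi_i/r_i$ and $s=\sqrt{\lambda_-/\lambda_+}\in[1/3,1]$. The averages in (c) are $u'=(1-\lambda_-\mu)/t$ and $v'=(\lambda_+\mu-1)/t$. Pass to a subsequence along which $u'$, $v'$ and $s$ converge. By Lemma~\ref{lem:walk} and \eqref{eq:adm},
\[
\frac{1-s^2}{t}=u'+v's^2\ge(2-o(1))\,s(1+s).
\]
Dividing by $s(1+s)$ gives $1/s\ge1+(2-o(1))t$, which contradicts \eqref{eq:contra}. \qed

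\begin{thebibliography}{99}
\bibitem{AJM} B. Alexeev, J. Jasper and D. G. Mixon. Asymptotically optimal approximate Hadamard matrices. arXiv:2511.14653.
\bibitem{BSS} J. Batson, D. A. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.} 41, 2012.
\bibitem{BDH} G. Brito, I. Dumitriu and K. D. Harris. Spectral gap in random bipartite biregular graphs and applications. \emph{Combin. Probab. Comput.} 31, 2022.
\bibitem{CST} A. Chen, J. Shi and L. Trevisan. Cut sparsification of the clique beyond the Ramanujan bound: a separation of cut versus spectral sparsification. \emph{SODA}, 2022.
\bibitem{DSN} S. Dasgupta, C. F. Stevens and S. Navlakha. A neural algorithm for a fundamental computing problem. \emph{Science} 358, 2017.
\bibitem{DR} X. Dong and M. Rudelson. Approximately Hadamard matrices and Riesz bases in random frames. \emph{Int. Math. Res. Not.}, 2024.
\bibitem{DZ} I. Dumitriu and Y. Zhu. Global eigenvalue fluctuations of random biregular bipartite graphs. \emph{Random Matrices Theory Appl.} 12, 2023.
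\bibitem{FL} K. Feng and W.-C. W. Li. Spectra of hypergraphs and applications. \emph{J. Number Theory} 60, 1996.
\bibitem{HKLNS} M. M. H{\o}gsgaard, L. Kamma, K. G. Larsen, J. Nelson and C. Schwiegelshohn. Sparse dimensionality reduction revisited. arXiv:2302.06165.
\bibitem{JL} W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemp. Math.} 26, 1984.
\bibitem{KN} D. M. Kane and J. Nelson. Sparser Johnson--Lindenstrauss transforms. \emph{J. ACM} 61, 2014.
\bibitem{KS} A. J. Koll\'ar and P. Sarnak. Gap sets for the spectra of cubic graphs. \emph{Commun. Amer. Math. Soc.} 1, 2021.
\bibitem{LZ} W. Li and S. Zhang. Binary random projections with controllable sparsity patterns. arXiv:2006.16180.
\bibitem{McKay} B. D. McKay. The expected eigenvalue distribution of a large regular graph. \emph{Linear Algebra Appl.} 40, 1981.
\bibitem{MT} B. Mohar and B. Tayfeh-Rezaie. Median eigenvalues of bipartite graphs. \emph{J. Algebraic Combin.} 41, 2015.
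\bibitem{NN} J. Nelson and H. L. Nguyen. Sparsity lower bounds for dimensionality reducing maps. \emph{STOC}, 2013.
\bibitem{Nilli} A. Nilli. On the second eigenvalue of a graph. \emph{Discrete Math.} 91, 1991.
\bibitem{ST} N. Srivastava and L. Trevisan. An Alon--Boppana type bound for weighted graphs and lowerbounds for spectral sparsification. \emph{SODA}, 2018.
\bibitem{Wilson} R. M. Wilson. An existence theory for pairwise balanced designs, III. \emph{J. Combin. Theory Ser. A} 18, 1975.
\end{thebibliography}

\end{document}
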